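# Limits of Learned Sketches: A Cubic Lower Bound for Non-Negative Polynomial Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

PolySketchFormer approximates even-degree polynomial attention to error $\varepsilon$, with non-negative weights, using $O(\varepsilon^{-4})$ random features. Its experiments improve when the sketch is learned. We determine, up to polylogarithmic factors, how much learning can save on worst-case data.

For each fixed even degree we give an explicit input set on which every non-negative matrix with average error at most $\varepsilon$ has rank $\tilde\Omega(\varepsilon^{-3})$. The bound allows separate query and key maps of any norm, chosen with full knowledge of the data. On the same set, signed features need dimension $\tilde\Omega(\varepsilon^{-2})$ and a single self-tensored map needs dimension $\tilde\Omega(\varepsilon^{-4})$. Random maps attain all three exponents. The set has head size $\tilde O(\varepsilon^{-2})$ and exponentially many vectors, and exponentially many are necessary for the cubic bound.

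The main tool is a reduction that hides the inner product of any two sign vectors in a nearly independent pair with a power-law spectrum. As a consequence, the best non-negative rank-$D$ approximation of a non-negative matrix can have Frobenius error $\tilde\Omega(D^{-1/3})$ times the nuclear norm, against $D^{-1/2}$ for the truncated SVD.

## 1 Introduction

Attention runs in time linear in the context length when its weights factor as $\langle\phi(q),\psi(k)\rangle$, at a cost per token proportional to the dimension $D$ of the features. The weights should also be non-negative, so that normalization is stable. This paper asks how small $D$ can be for the polynomial kernel $\langle q,k\rangle^p$ with $p$ even. Three lines of earlier work bear on the question.

**Random sketches.** Kacham, Mirrokni and Zhong [KMZ24] sketch $x^{\otimes p/2}$ to $r$ coordinates, following [AKK+20], and tensor the result with itself. Every weight is then a square. For fixed $p$ and $r=O(\varepsilon^{-2})$, they prove that with constant probability

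$$\sum_{i,j}\big(\langle\phi(q_i),\phi(k_j)\rangle-\langle q_i,k_j\rangle^p\big)^2\le\varepsilon^2\sum_{i,j}\|q_i\|_2^{2p}\|k_j\|_2^{2p}.\tag{1}$$

Their dimension is $r^2=O(\varepsilon^{-4})$. With signed weights, $O(\varepsilon^{-2})$ suffices.

**Learned sketches.** The same authors obtain better models by training the inner sketch. Qin, Deng, Cong and Sun [QDCS26] identify the truncated SVD as the best data-dependent polynomial sketch when signs are unconstrained. With the sign constraint, the problem becomes the non-negative low-rank approximation studied algorithmically in [SN20, MB22]. There only the product of the factors must be non-negative, so lower bounds for non-negative factors, such as [FP15], do not apply.

**Lower bounds on feature dimension.** Opazo [Opa26] shows that a non-negative kernel head needs exponentially many features to solve a minimum-inner-product task on every input. That proof ends with a rank bound for near-identity matrices, as in [Alo09]. For the average guarantee (1), singular values of the target cannot give a bound above $\varepsilon^{-2}$, since the SVD achieves that. We know of no stronger bound for data-dependent maps.

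This leaves the following question. *If the features may be fitted to the data, does non-negativity still cost a power of $1/\varepsilon$?*

### 1.1 Our Contributions

**Tight exponents for learned sketches.** For a set $X$ of $n$ unit vectors, used as both queries and keys, let $A(x,y)=\langle x,y\rangle^p$. For a matrix $B$ indexed by $X\times X$, put

$$\operatorname{err}(B)=\frac1{n^2}\sum_{x,y\in X}|A(x,y)-B(x,y)|.$$

Guarantee (1) implies $\operatorname{err}(B)\le\varepsilon$ for the matrix $B$ of sketched weights.

**Theorem 1.1.** *Fix an even $p\ge2$. For every sufficiently small $\varepsilon>0$ there is an explicit set $X$ of $n=2^h$ unit vectors in $\mathbb R^h$, with $h=\tilde O(\varepsilon^{-2})$, such that every $B$ with $\operatorname{err}(B)\le\varepsilon$ satisfies the following.*

1. *$\operatorname{rank}B=\tilde\Omega(\varepsilon^{-2})$.*
2. *If all entries of $B$ are non-negative, then $\operatorname{rank}B=\tilde\Omega(\varepsilon^{-3})$.*
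3. *If $B(x,y)=\langle f(x),g(y)\rangle^2$ with $f,g:X\to\mathbb R^r$, then $r^2=\tilde\Omega(\varepsilon^{-4})$.*

*Conversely, there are data-independent random maps of these three types, with dimensions $O(\varepsilon^{-2})$, $O(\varepsilon^{-3})$ and $O(\varepsilon^{-4})$, that satisfy (1) with probability $9/10$ on any input.*

Item 2 is the main result. Item 3 shows that training the inner sketch of [KMZ24] cannot improve its worst-case exponent $4$. The converse is a routine variance calculation, included to show tightness. Appendix B treats the size of $X$, row normalization and causal masks.

**A worst-case to average-case reduction.** A random sketch must be accurate on any given pair. A learned sketch may ignore atypical pairs. We remove this advantage by making every pair look typical.

Let $N=2^m$ and $\beta=m^{-5}$. Divide the coordinates into blocks $i=1,\dots,m$ of sizes $n_i=m^42^i$. Let $X_m$ consist of all vectors whose entries in block $i$ are $\pm\sqrt{\beta2^{-i}}$. These are unit vectors in dimension $h=2m^4(N-1)$. The $j$-th eigenvalue of their covariance is of order $1/(m(j+m^4))$, a power law.

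**Theorem 1.2.** *For all large $m$ there are jointly distributed random maps $\sigma,\tau:\{\pm1\}^N\to X_m$ and a random number $\theta$ with the following properties, where $C,c>0$ are absolute constants.*

1. *For all $a,b$, we always have $\langle\sigma(a),\tau(b)\rangle=\beta(\theta+\langle a,b\rangle/N)$.*
2. *For all $a,b$ and every $f:X_m\times X_m\to[0,\infty)$,*
$$\mathbb E f(\sigma(a),\tau(b))\le C\operatorname{avg}f+N^{-30}\max f.$$
3. *$\Pr[-1/8\le\theta\le0]\ge c/m^2$.*

The construction uses the telescoping sum of multilevel Monte Carlo [Gil08], together with padding and symmetrization familiar from the Gap-Hamming problem [CR12]. The new observation is that each term of the telescoping sum is small enough to hide in the natural fluctuation of one block.

**Non-negative low-rank approximation.** Any matrix $W$ is within Frobenius distance $\|W\|_*/\sqrt D$ of a matrix of rank at most $D$. Non-negativity changes this rate. Define

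$$e(D)=\sup_{W\ge0,\ W\ne0}\ \min_{B\ge0,\ \operatorname{rank}B\le D}\frac{\|W-B\|_F}{\|W\|_*},$$

where $W$ may have any size.

**Theorem 1.3.** *We have $\tilde\Omega(D^{-1/3})\le e(D)\le O(D^{-1/4})$. The lower bound holds already for positive semidefinite $W$ with unit diagonal.*

### 1.2 Other Notation

We write $B\ge0$ for entrywise non-negativity, $\|\cdot\|_*$ for the nuclear norm, and $s_j(\cdot)$ for the $j$-th largest singular value. The symbol $\operatorname{avg}$ denotes a uniform average, and $G$ denotes a standard Gaussian vector. Constants $C,c>0$ may depend on $p$ and may change between lines. Tildes hide powers of $\log(1/\varepsilon)$, or of $\log D$ in Theorem 1.3, with exponents that may depend on $p$.

We use $\mathbb E_\rho$ for expectation over a *$\rho$-correlated pair* $a,b\in\{\pm1\}^N$. This means that the pairs $(a_j,b_j)$ are independent, with uniform marginals and $\mathbb E a_jb_j=\rho$.

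Throughout Sections 2 and 3, $m$ is sufficiently large, $X=X_m$, and

$$\varepsilon=\beta^pm^{-3}N^{-1/2}.\tag{2}$$

In particular $\varepsilon\ge1/N$. For a general error parameter, take the largest $m$ for which (2) is at least that parameter. This changes it by at most a constant factor and gives $N=\tilde\Theta(\varepsilon^{-2})$.

## 2 From Typical Pairs to Arbitrary Pairs

Section 2.1 constructs the reduction, and Section 2.2 applies it to a low-rank approximation of $A$. Signs play no role until Section 3.

### 2.1 Hiding an Inner Product

**Proof of Theorem 1.2.** The construction has three steps.

*Telescoping.* Draw a uniform permutation $\pi$ of $\{1,\dots,N\}$. For $1\le i\le m$, let $a^{(i)}=(a_{\pi(1)},\dots,a_{\pi(2^i)})$. Define $b^{(i)}$ in the same way, except that its first half is negated when $i\ge2$. Put

$$T_i=\sum_{j\le2^i}a_{\pi(j)}b_{\pi(j)},\qquad d_i=\langle a^{(i)},b^{(i)}\rangle.$$

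Then $d_1=T_1$ and $d_i=T_i-2T_{i-1}$ for $i\ge2$. Hence

$$\sum_{i=1}^m2^{-i}d_i=\langle a,b\rangle/N.\tag{3}$$

*Padding.* Let $P_i$ be the mass function of a sum of $n_i$ independent signs. Independently draw $c_i$ from $P_i$ conditioned on $|c_i|\le\sqrt{mn_i}$. Extend $a^{(i)}$ to length $n_i$ with ones, and extend $b^{(i)}$ with a fixed sign vector of sum $c_i$. This is possible because $c_i$ and $n_i-2^i$ are even and $|c_i|\le n_i-2^i$. The padded vectors have inner product $c_i+d_i$.

*Symmetrization.* Independently in each block, apply one uniformly random signed permutation to both padded vectors. Scale block $i$ by $\sqrt{\beta2^{-i}}$ and concatenate the blocks to obtain $\sigma(a)$ and $\tau(b)$.

Property 1 follows from (3), with $\theta=\sum_i2^{-i}c_i$.

For property 2, fix $a,b$. We have $|d_1|\le2$. For $i\ge2$, $d_i$ is a difference of two sums with equal means, each of $2^{i-1}$ signs sampled without replacement. By Hoeffding's inequality, except with probability $4me^{-25m}\le N^{-30}$ over $\pi$,

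$$|d_i|\le10\sqrt{m2^i}\quad\text{for all }i.\tag{4}$$

Fix a $\pi$ satisfying (4). Signed permutations act transitively on pairs of sign vectors with a given inner product. So, given its block inner products, $(\sigma(a),\tau(b))$ is uniform. Its density with respect to the uniform distribution on $X_m\times X_m$ is therefore at most

$$(1-2e^{-m/2})^{-m}\prod_{i=1}^m\ \max_{\substack{t\text{ even}\\|t|\le\sqrt{mn_i}}}\frac{P_i(t)}{P_i(t+d_i)}.$$

The first factor accounts for the conditioning of the $c_i$. For even $t$ with $|t|\le2\sqrt{mn_i}$,

$$\left|\log\frac{P_i(t+2)}{P_i(t)}\right|=\left|\log\frac{n_i-t}{n_i+t+2}\right|\le C\sqrt{m/n_i}.$$

Each $d_i$ is even. By (4), the logarithm of the $i$-th ratio is at most $Cm\sqrt{2^i/n_i}=C/m$. The density is thus bounded by an absolute constant, which proves property 2.

For property 3, let $\theta'=\theta-c_4/16$. The $c_i$ are independent and symmetric, with $\mathbb Ec_i^2\le n_i$. Hence $\mathbb E\theta'^2\le m^4$, and $|\theta'|\le2m^2$ with probability at least $3/4$. In that case some even $t$ with $|t|\le32m^2+2$ satisfies $\theta'+t/16\in[-1/8,0]$. Since $n_4=16m^4$, Stirling's formula gives $\Pr[c_4=t]\ge c/m^2$. ∎

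### 2.2 What a Learned Sketch Must Compute

**Lemma 2.1.** *Suppose $\operatorname{rank}B\le N^2$ and $\operatorname{err}(B)\le\varepsilon$. By zeroing some rows and columns of $B$ and then selecting rows and columns, one can obtain a matrix $M$ on $\{\pm1\}^N\times\{\pm1\}^N$ with the following properties. For some $\rho_0\in[0,1/8]$, with $\kappa(a,b)=\beta^p(\langle a,b\rangle/N-\rho_0)^p$:*

1. *$|M(a,b)|\le2N^4$ for all $a,b$.*
2. *$\int_{-1}^1\mathbb E_\rho|M-\kappa|\,d\rho\le Cm^2\varepsilon$.*
3. *$|\mathbb E_{\rho_0}M|\le Cm^4\varepsilon$.*

Item 3 says that a low-rank matrix cannot concentrate its error near the zero of the kernel. Its proof replaces a low-rank matrix by a low-degree polynomial, an idea that goes back to Razborov [Raz03].

**Proof.** *Bounding the entries.* Give the row space of $B$ the norm $\operatorname{avg}|\cdot|$. Take an Auerbach basis $(f_j)$, so that the basis vectors and their coefficient functionals all have norm one. Then $|B(x,y)|\le u(x)v(y)$, where

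$$u(x)=\operatorname{avg}_y|B(x,y)|,\qquad v(y)=\sum_j|f_j(y)|.$$

We have $\operatorname{avg}u\le2$ and $\operatorname{avg}v\le N^2$. Zero the rows with $u>2N$ and the columns with $v>N^3$. This affects at most a $1/N$ fraction of each. Since $0\le A\le1$, the resulting matrix $B'$ has $|B'|\le2N^4$ and $\operatorname{err}(B')\le3\varepsilon$.

*Applying the reduction.* Theorem 1.2 with $f=|B'-A|$ gives $\mathbb Ef(\sigma(a),\tau(b))\le C\varepsilon$ for every $a,b$. Average this over $\rho$-correlated pairs, integrate over $\rho$, and condition on $\theta\in[-1/8,0]$. Some outcome $(\sigma,\tau,\theta)$ then satisfies items 1 and 2, with $M(a,b)=B'(\sigma(a),\tau(b))$ and $\rho_0=-\theta$.

*Passing to one correlation.* Let $\chi_S(a)=\prod_{j\in S}a_j$. Expanding the density $\prod_j(1+\rho a_jb_j)$ gives

$$\mathbb E_\rho M=\sum_S\rho^{|S|}\,\mathbb E_0[M(a,b)\chi_S(a)\chi_S(b)].$$

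The coefficients are the diagonal entries of $2^{-N}M$ in an orthonormal basis. Their absolute values therefore sum to at most

$$\|2^{-N}M\|_*\le\sqrt{\operatorname{rank}M}\,\max|M|\le2N^5.$$

For $|\rho|\le1/2$, the terms with $|S|>6m$ thus contribute at most $2/N$.

Under $\mathbb E_\rho$, the variable $\langle a,b\rangle/N$ has mean $\rho$ and variance at most $1/N$. Taylor's theorem gives $\mathbb E_\rho\kappa=\beta^p(\rho-\rho_0)^p+O(1/N)$. So on $[-1/2,1/2]$ the function $\mathbb E_\rho(M-\kappa)$ is within $O(1/N)$ of a polynomial $\Delta$ of degree at most $6m$. Expanding $\Delta$ in Legendre polynomials and using item 2,

$$\max_{|\rho|\le1/2}|\Delta(\rho)|\le(6m+1)^2\int_{-1/2}^{1/2}|\Delta|\le Cm^4\varepsilon.$$

Since $\mathbb E_{\rho_0}\kappa=O(1/N)$, item 3 follows. ∎

## 3 Dealing with Non-Negativity

We find a subcube on which $M$ has mean $\tilde O(\varepsilon)$, and inside it a smaller subcube on which $M$ computes inner products accurately. The first fact bounds the Gaussian widths of the features from above, and the second bounds them from below.

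### 3.1 A Small Mean Forces Small Width

For a bounded set $U$, write $w(U)=\mathbb E\sup_{u\in U}|\langle G,u\rangle|$. For a convex body $\Omega$ containing $0$ in its interior, let $\Omega^\circ=\{v:\langle u,v\rangle\le1\text{ for all }u\in\Omega\}$. We use the $MM^*$ estimate for non-symmetric bodies, stated here in Gaussian form.

**Theorem 3.1** (Bizeul and Klartag [BK25, Corollary 1.7 and (15)], using a bound of E. Milman). *Every convex body in $\mathbb R^d$, $d\ge2$, has an invertible affine image $\Omega$ with $0$ in its interior and*

$$\mathbb E\sup_{u\in\Omega}\langle G,u\rangle\cdot\mathbb E\sup_{v\in\Omega^\circ}\langle G,v\rangle\le Cd\log^3d.$$

Bizeul [Biz26] has since reduced $\log^3d$ to $\log d$. Either bound suffices here.

**Lemma 3.2.** *Let $M\ge0$ be a finite matrix with $\operatorname{avg}M=\mu$ and rank at most $D$, where $D\ge2$. There are a factorization $M(x,y)=\langle\phi(x),\psi(y)\rangle$, sets $U,V$, and non-negative weights $\alpha,\alpha'$ such that*

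$$\phi(x)\in\alpha(x)U,\qquad\psi(y)\in\alpha'(y)V,\qquad\operatorname{avg}\alpha=\mu,\qquad\operatorname{avg}\alpha'=1,$$

*and $w(U)w(V)\le CD\log^3D$.*

**Proof.** The case $M=0$ is trivial. Otherwise factor $M$ in dimension $d=\operatorname{rank}M$, so that both families of features span $\mathbb R^d$. Let $\alpha(x)=\langle\phi(x),\operatorname{avg}\psi\rangle$ be the mean of row $x$. If $\alpha(x)=0$, that row vanishes, and so $\phi(x)=0$.

Choose coordinates in which $\operatorname{avg}\psi$ is the first basis vector. Each non-zero query feature then has the form $\phi(x)=\alpha(x)(1,u_x)$. The points $u_x$ affinely span $\mathbb R^{d-1}$. Let $\Omega$ be their convex hull.

An invertible affine change of $u$ is an invertible linear change of $(1,u)$ that fixes the first coordinate. Applying its inverse transpose to $\psi$ preserves both $M$ and $\operatorname{avg}\psi$. We may therefore put $\Omega$ in the position of Theorem 3.1, and dilate it so that both expectations there are at most $C\sqrt{D\log^3D}$. When $d\le2$, we simply take $\Omega$ to be a point or $[-1,1]$.

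Write $\psi(y)=(\alpha'(y),-v_y)$, so that $\operatorname{avg}\alpha'=1$. Non-negativity of $M$ says that $\langle u,v_y\rangle\le\alpha'(y)$ for all $u\in\Omega$. Hence $\alpha'(y)\ge0$ and $v_y\in\alpha'(y)\Omega^\circ$.

Take $U=\{1\}\times\Omega$ and $V=\{1\}\times(-\Omega^\circ)$. Both $\Omega$ and $\Omega^\circ$ contain $0$, so inserting absolute values at most doubles their expected suprema. The extra coordinate adds at most $1$. ∎

### 3.2 Two Nested Subcubes

Let $M$ be as in Lemma 2.1. By item 2 of that lemma, some $\rho_1\in[1/4,1/2]$ has $\mathbb E_{\rho_1}|M-\kappa|\le Cm^2\varepsilon$.

Draw a uniform $z\in\{\pm1\}^N$ and independent uniform $\xi_1,\dots,\xi_N\in[0,1]$. For $\ell\in\{0,1\}$ define

$$I_\ell=\{j:\xi_j\le\rho_\ell\},\qquad Y_\ell=\{a\in\{\pm1\}^N:a_j=z_j\text{ for all }j\in I_\ell\}.$$

Then $Y_1\subseteq Y_0$. Two independent uniform points of the random set $Y_\ell$ form a $\rho_\ell$-correlated pair. Also, given $Y_0$, a uniform point of $Y_1$ is uniform in $Y_0$.

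Call $Y_1$ *good* if

$$\big||I_1|/N-\rho_1\big|\le\tfrac1{40}\qquad\text{and}\qquad\operatorname{avg}_{Y_1\times Y_1}|M-\kappa|\le10\,\mathbb E_{\rho_1}|M-\kappa|.$$

By the Chebyshev and Markov inequalities, $Y_1$ is good with probability at least $4/5$.

Identify a good $Y_1$ with $\{\pm1\}^k$ through its free coordinates. Then $N/3\le k\le N$, and $\gamma=|I_1|/N-\rho_0$ lies in $[1/10,1]$. On $Y_1\times Y_1$ the kernel is $\kappa=\beta^p(\gamma+\langle x,y\rangle/N)^p$. We expand it to first order and write

$$M(x,y)=(\beta\gamma)^p+\lambda\langle x,y\rangle+R(x,y),\qquad\lambda=\frac{p\beta^p\gamma^{p-1}}N\ge\frac{c\beta^p}N.\tag{5}$$

The Taylor remainder has mean absolute value $O(1/N)$. Together with (2), this gives

$$\operatorname{avg}|R|\le Cm^2\varepsilon\le C\lambda\sqrt k/m,\qquad\max|R|\le3N^4.\tag{6}$$

This subsection has not used non-negativity.

### 3.3 The Cubic Lower Bound

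**Proof of Theorem 1.1, item 2.** Let $B\ge0$ and $D=\max\{2,\operatorname{rank}B\}$. We may assume $D\le N^2$, since otherwise we are done. The matrix $M$ of Lemma 2.1 is then non-negative and has rank at most $D$.

For each possible $Y_0$, fix the objects given by Lemma 3.2 for the restriction of $M$ to $Y_0\times Y_0$. The mean $\mu$ of this restriction has expectation $\mathbb E_{\rho_0}M\le Cm^4\varepsilon$. Three applications of Markov's inequality show that, with probability at least $1/2$, the subcube $Y_1$ is good and

$$\mu\le Cm^4\varepsilon,\qquad\operatorname{avg}_{Y_1}\alpha\le10\mu,\qquad\operatorname{avg}_{Y_1}\alpha'\le10.$$

Fix such an outcome. From here on, $x$ and $y$ are independent and uniform in $Y_1=\{\pm1\}^k$. Define

$$S=\{x:\alpha(x),\alpha(-x)\le1000\mu\},\qquad T=\{y:\alpha'(y),\alpha'(-y)\le1000\}.$$

Both sets are symmetric and have density at least $0.98$. We study the linear parts of the features on these sets:

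$$J=\mathbb E[1_S(x)\phi(x)x^\top],\qquad J'=\mathbb E[1_T(y)\psi(y)y^\top].$$

*Upper bound on $\|J\|_*\|J'\|_*$.* By duality, some matrix $O$ of operator norm at most one satisfies

$$\|J\|_*=\mathbb E[1_S(x)\langle\phi(x),Ox\rangle]\le1000\mu\,\mathbb E\sup_{u\in U}|\langle u,Ox\rangle|.$$

By Jensen's inequality, replacing $x$ by $G$ costs at most a factor $\sqrt{\pi/2}$. The vector $OG$ has covariance at most the identity, so a second application of Jensen's inequality gives $\|J\|_*\le C\mu\,w(U)$. In the same way, $\|J'\|_*\le Cw(V)$. Since $\log D=O(m)$,

$$\|J\|_*\|J'\|_*\le Cm^7\varepsilon D.\tag{7}$$

*Lower bound on $\|J\|_*\|J'\|_*$.* Put $\Sigma_S=\mathbb E[1_Sxx^\top]$ and $\Sigma_T=\mathbb E[1_Tyy^\top]$. The constant term of (5) drops out because $S$ is symmetric, so

$$J^\top J'=\lambda\Sigma_S\Sigma_T+E,\qquad E=\mathbb E[1_S(x)1_T(y)R(x,y)\,xy^\top].$$

We have $0\preceq\Sigma_S\preceq I$ and $\operatorname{tr}(I-\Sigma_S)\le0.02k$, and likewise for $T$. Writing $I-\Sigma_S\Sigma_T=(I-\Sigma_S)+\Sigma_S(I-\Sigma_T)$ gives $\|I-\Sigma_S\Sigma_T\|_*\le0.04k$.

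For any orthogonal $O$, we have $|\langle x,Oy\rangle|\le k$. Hoeffding's inequality also gives $\Pr[|\langle x,Oy\rangle|>4\sqrt{mk}]\le2e^{-8m}$. By duality and (6),

$$\|E\|_*\le4\sqrt{mk}\,\operatorname{avg}|R|+6N^5e^{-8m}\le C\lambda k/\sqrt m.$$

Hence $\|\lambda I-J^\top J'\|_*\le0.05\lambda k$ for large $m$.

Let $j=\lfloor k/4\rfloor$. Every matrix $Z$ satisfies $s_{j+1}(Z)\le4\|Z\|_*/k$. Weyl's inequalities for sums and products now give

$$\lambda=s_{3j+1}(\lambda I)\le s_{j+1}(J)\,s_{j+1}(J')+s_{j+1}(\lambda I-J^\top J')\le\frac{16\|J\|_*\|J'\|_*}{k^2}+\frac\lambda5.$$

Therefore

$$\|J\|_*\|J'\|_*\ge\lambda k^2/20\ge c\beta^pN.\tag{8}$$

Comparing (7) with (8) and substituting (2),

$$D\ge\frac{c\beta^pN}{m^7\varepsilon}=\frac{c\,\varepsilon^{-3}}{m^{15p+13}}.$$

As $m=O(\log(1/\varepsilon))$, this is the claimed bound. ∎

### 3.4 Signed and Self-Tensored Sketches

**Proof of Theorem 1.1, items 1 and 3.** In both cases there is a matrix $F$ of rank at most $r$ such that $B$ is either $F$ or its entrywise square. We show that $r\ge cN/m$, which gives both items.

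We may assume $r\le N$, so that $\operatorname{rank}B\le N^2$. Apply Lemma 2.1 and restrict to a good subcube $Y_1$. Perform the same zeroing and selection on $F$. Its entries are then at most $2N^4$ in absolute value.

The rows of $F$ lie in a sup-norm ball of radius $2N^4$ in a space of dimension at most $r$. By the volume bound, they can be split into $N^{O(r)}$ classes of diameter at most $N^{-6}$. Within a class, the corresponding rows of $M$ differ by at most $4N^{-2}$ in each entry.

Keep the rows $x$ with $\operatorname{avg}_y|R(x,y)|\le2\operatorname{avg}|R|$. At least $2^{k-1}$ rows remain. If two of them, $x$ and $x'$, lie in the same class, then (5) and (6) give

$$\operatorname{avg}_y|\langle x-x',y\rangle|\le C\sqrt k/m.$$

By Khintchine's inequality, $x$ and $x'$ differ in $O(k/m^2)$ coordinates. Each class therefore contains $2^{o(k)}$ of the remaining rows. It follows that $N^{O(r)}\ge2^{k/2}$, and so $r\ge cN/m$. ∎

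## 4 Matching Random Sketches

**Proof of the converse in Theorem 1.1.** Let $\Gamma$ have $r$ rows and independent $\mathcal N(0,1/r)$ entries. For unit vectors $u,v$, the error $\zeta=\langle\Gamma u,\Gamma v\rangle-\langle u,v\rangle$ is an average of $r$ independent centered variables with bounded fourth moments. Thus $\mathbb E\zeta^2=O(1/r)$ and $\mathbb E\zeta^4=O(1/r^2)$. In particular, the signed map $x\mapsto\Gamma x^{\otimes p}$ has root-mean-square error $O(r^{-1/2})$ on each pair of unit vectors.

For non-negative weights, take $L$ independent copies $\Gamma_1,\dots,\Gamma_L$ and set

$$\phi(x)=L^{-1/2}\big((\Gamma_\ell x^{\otimes p/2})^{\otimes2}\big)_{\ell\le L}\in\mathbb R^{Lr^2}.$$

For unit vectors $x,y$ and $t=\langle x,y\rangle^{p/2}$, the weight is $\frac1L\sum_\ell(t+\zeta_\ell)^2\ge0$. Its error is

$$\frac{2t}L\sum_\ell\zeta_\ell+\frac1L\sum_\ell\zeta_\ell^2,$$

which has root mean square $O((Lr)^{-1/2}+r^{-1})$.

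Taking $L=r=\lceil C/\varepsilon\rceil$ gives dimension $O(\varepsilon^{-3})$. Taking $L=1$ and $r=\lceil C/\varepsilon^2\rceil$ gives the self-tensoring construction of [KMZ24], here with a dense inner sketch. In all three cases, homogeneity and Markov's inequality yield (1). ∎

## A Conclusion and Future Work

For each fixed even degree, one power-law distribution forces learned sketches to have the same exponents as random ones. These are $2$ for signed weights, $3$ for non-negative weights, and $4$ for a single self-tensored map. The result is asymptotic and concerns worst-case data, so it is consistent with the empirical gains from learning.

Two questions remain. First, we do not know whether learning can save logarithmic factors on all inputs. Second, Theorem 1.3 leaves the exponent for general non-negative matrices between $1/4$ and $1/3$.

## B Discussion of the Setting of Theorem 1.1

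**The number of vectors.** Given $n$ unit vectors, the Johnson–Lindenstrauss lemma approximates all entries of $A$ within $\varepsilon/2$ in rank $O(\varepsilon^{-2}\log n)$. Adding $\varepsilon/2$ to every entry restores non-negativity. Item 2 therefore requires $\log n=\tilde\Omega(1/\varepsilon)$, and our set has $\log n=\tilde O(\varepsilon^{-2})$.

For a feature map, $X$ is best read as the support of the token distribution. The map must be accurate on average over that distribution, and non-negative on every pair it may meet.

**Row normalization.** All rows of $A$ have the same sum $Z$, and $Z\le n\operatorname{avg}\langle x,y\rangle^2\le nm^{-6}$. The normalized attention matrix of [KMZ24] is thus $A/(1+Z)$. Suppose a non-negative matrix $P$ approximates it with average row $\ell_1$ error at most $\varepsilon$. Then $\operatorname{err}((1+Z)P)\le\varepsilon$, so $\operatorname{rank}P=\tilde\Omega(\varepsilon^{-3})$. Rescaling rows does not increase rank, so the same bound holds for the feature dimension.

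**Causal masks and exact local attention.** List $X$ twice as a sequence of length $2n$. The lower-left $n\times n$ block of its causal weight matrix is $A$. Exact attention inside diagonal blocks whose size divides $n$ does not touch this block. The lower bounds therefore persist for the unnormalized causal weights, after dividing $\varepsilon$ by four.

## C Proof of Theorem 1.3

**Lower bound.** Take $p=2$. The matrix $A$ is non-negative and positive semidefinite with unit diagonal, so $\|A\|_*=n$. Also $\operatorname{err}(B)\le\|A-B\|_F/n$. Apply item 2 of Theorem 1.1 with $\varepsilon=D^{-1/3}/\log^CD$, where $C$ is large enough that the rank bound exceeds $D$.

**Upper bound.** Let $W\ge0$ and $\|W\|_*=1$. By the SVD, we can write $W_{ij}=\sqrt{\mu_i\nu_j}\,\langle u_i,v_j\rangle$, with probability vectors $\mu,\nu$ and unit vectors $u_i,v_j$. Discard indices of zero weight. Frobenius error for $W$ then corresponds to $L^2(\mu\times\nu)$ error for the non-negative kernel $\langle u_i,v_j\rangle$.

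The seminorm $|u|_\nu=(\sum_j\nu_j\langle u,v_j\rangle^2)^{1/2}$ satisfies $\mathbb E|G|_\nu\le1$. The dual Sudakov inequality [PT86] states that the Euclidean unit ball can be covered by $\exp(C(\mathbb E|G|_\nu)^2/\eta^2)$ balls of radius $\eta$ in this seminorm. Group the $u_i$ according to such a cover, and replace each by one fixed member of its group. This adds error at most $2\eta$ and preserves non-negativity. Then do the same for the $v_j$, using the seminorm defined by $\mu$ and the new $u_i$.

Only $\exp(O(\eta^{-2}))$ distinct vectors remain. By the Johnson–Lindenstrauss lemma, all their inner products can be preserved within $\eta$ in dimension $O(\eta^{-4})$. Adding $\eta$ to each entry gives a non-negative kernel of rank $O(\eta^{-4})$ with total error at most $6\eta$. Restoring the factors $\sqrt{\mu_i\nu_j}$ and taking $\eta=CD^{-1/4}$ completes the proof. ∎
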